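# The Price of Ranking by Classification: Classifier Calls versus Tightness of Bounds on NDCG and MAP

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Lan, Ma and Li model the ranking of $n$ objects as $n-1$ classifications and bound (1−NDCG) and (1−MAP) by weighted classification errors. We determine how tight such a bound can be when it must also hold for classifiers that come from no scoring function. We allow every loss that is a sum over classification tasks, and every randomized, adaptive way of calling the classifier.

For untruncated NDCG and for MAP, the optimal multiplicative gap is a staircase in the number of calls. Up to $(2-\varepsilon)n$ calls it is exponential in $n$. Between $(t+1+\varepsilon)n$ and $(t+2-\varepsilon)n$ calls, for a fixed integer $t\ge1$, it is $n^{1/t}$ up to logarithmic factors. A growing, subpolynomial gap $\gamma$ takes $(1+o(1))\,n\ln n/\ln\gamma$ calls.

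The matching procedure may reject a classifier that it has proved to come from no scoring function. For NDCG, rejection can be removed if calls are counted on score-based classifiers only. The lower bounds hold under either convention.

## 1 Introduction

A classifier that picks the best object of a set can be used to rank: pick the best object, remove it, and repeat. Chen et al. [7] built their *essential loss* on this sequence of $n-1$ classifications and proved that it bounds (1−NDCG) and (1−MAP) from above. They also proposed making such bounds tighter as a way to improve learning.

Their classifier returns the object of highest score, so its answers on different sets always agree with one list. A classifier that reads the whole set, such as a setwise language-model reranker [11], need not have this property. A reduction of ranking to classification, in the sense of [2, 3], must bound the ranking error for these classifiers too. We ask *how tight the bound can be with a given number of classifications*.

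Tightness is measured by the *gap*, the largest factor by which the loss of a score-based classifier exceeds its ranking error. For losses that are sums over tasks, we obtain the following answer.

| Expected number of calls | Optimal gap |
|---|---|
| $n-1$ to $(2-\varepsilon)n$ | $2^{\Theta(n)}$ |
| $(2+\varepsilon)n$ to $(3-\varepsilon)n$ | $\tilde\Theta(n)$ |
| $(3+\varepsilon)n$ to $(4-\varepsilon)n$ | $\tilde\Theta(n^{1/2})$ |
| $(t+1+\varepsilon)n$ to $(t+2-\varepsilon)n$ | $\tilde\Theta(n^{1/t})$ |

Here $\varepsilon$ and $t$ are fixed, and $\tilde\Theta$ hides a factor $O(\ln^2 n)$. A constant gap requires $\Omega(n\log n)$ calls.

The lower bounds are the main contribution. They cannot follow from counting permutations, since $n-1$ calls identify a score-based classifier completely. We show instead that almost every object must beat a competitor at each of several distance scales, and that its first win is almost never useful for this purpose.

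The upper bounds come from one procedure that serves both measures. It runs the sequence of [7], checks the resulting list, and rejects the classifier if it finds a contradiction.

## 2 Related work

### 2.1 The essential loss

Let the objects be $[n]=\{1,\dots,n\}$, with non-negative ratings $\mathcal L=(l(1),\dots,l(n))$, not all zero. The allowed ratings include 0 and 1. A list $\pi$ has object $\pi(r)$ at position $r$.

A *task* is a set $A\subseteq[n]$ with $|A|\ge2$. A *classifier* is any map $T$ on tasks with $T(A)\in A$. The *score-based* classifier $T_\pi$ returns the member of $A$ that comes first in $\pi$.

Let $Y_{\mathcal L}$ be the set of lists in which the ratings are non-increasing. For weights $\beta(s)\ge0$, the essential loss is

$$L_\beta(T;\mathcal L)=\min_{y\in Y_{\mathcal L}}\sum_{s=1}^{n-1}\beta(s)\,I\big\{T(\{y(s),\dots,y(n)\})\ne y(s)\big\}.$$

Only score-based $T$ are considered in [7].

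### 2.2 Ranking measures

We use NDCG [10] without truncation:

$$NDCG(\pi,\mathcal L)=\frac1{N_n}\sum_{r=1}^nG(l(\pi(r)))D(r),\qquad G(z)=2^z-1,\quad D(r)=\frac1{\log_2(1+r)},$$

where $N_n$ is the maximum of the sum over all lists.

Binary ratings are identified with the set $S$ of relevant objects. If $|S|=m$ and these objects occupy positions $r_1<\dots<r_m$, then

$$MAP(\pi,S)=\frac1m\sum_{h=1}^m\frac h{r_h}.$$

We write $E(\pi,\mathcal L)$ for either (1−NDCG) or (1−MAP).

### 2.3 Previous bounds

Theorem 1 of [7] gives weights for which $E(\pi,\mathcal L)\le L_\beta(T_\pi;\mathcal L)$. Chaudhuri and Tewari [6] study the best weights within a related family of convex losses. Both works concern scoring functions.

The closest work on arbitrary classifiers concerns pairs and the AUC error. Balcan et al. [3] lose a factor of two with $O(n^2)$ calls. Ailon and Mohri [2] lose nothing with $O(n\log n)$ expected calls, using QuickSort. With pairs alone, $\Omega(n\log n)$ calls are necessary by the sorting bound.

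Recent papers count calls to rerankers of bounded window size [1, 8], or certify the NDCG of a proposed list from pairwise judgments [13]. For tasks of unrestricted size, we know of no published lower bound beyond the trivial $n-1$.

Our construction borrows three ideas. Checking an order at several distance scales is familiar from spot-checkers [9]. Comparing positions $i,j$ at rate $1/|i-j|$ appears in the harmonic sorter [12]. Positional scores are expressed through random subsets in [4].

## 3 Main results

We first define reductions, then prove the lower bounds, and then match them. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 3.1 Reductions and their gap

A loss is *additive* if

$$L(T;\mathcal L)=\sum_Ac_{\mathcal L}(A,T(A)),\qquad c_{\mathcal L}\ge0.$$

The costs may depend on the whole rating vector in any way. The essential loss is additive when the ratings have no ties. Section 4 discusses its minimum over $Y_{\mathcal L}$.

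A *decoder* is a randomized algorithm that calls $T$ adaptively, without seeing the ratings. It outputs a list $\hat\pi$ or rejects, and it never rejects a score-based classifier. Decoders that always output a list are a special case. The *cost* of a decoder is its largest expected number of calls over all $T$.

**Definition 1.** *A decoder and an additive loss form a reduction with gap $\gamma$ if, for all $T$, $\pi$ and $\mathcal L$,*

$$\mathbb E\big[E(\hat\pi,\mathcal L)\,I\{\text{no rejection}\}\big]\le L(T;\mathcal L),\tag{R1}$$

$$L(T_\pi;\mathcal L)\le\gamma\,E(\pi,\mathcal L).\tag{R2}$$

To interpret the gap, suppose that the ratings are random and the decoder never rejects. Decoding a classifier of least expected loss then gives at most $\gamma$ times the expected error of the best list.

On $T_\sigma$, the decoder outputs $\sigma$ almost surely. Indeed, if $S$ is a prefix of $\sigma$, the loss is zero by (R2), so $S$ is a prefix of the output by (R1). Thus (R1) contains the bound $E(\sigma,\mathcal L)\le L(T_\sigma;\mathcal L)$, and $\gamma\ge1$.

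It suffices to treat binary ratings. For MAP, put $e(\pi,S)=1-MAP(\pi,S)$. For NDCG, put $e(\pi,S)=\sum_h(D(h)-D(r_h))$. If $z_1<z_2<\cdots$ are the positive ratings that occur and $z_0=0$, then

$$1-NDCG(\pi,\mathcal L)=\frac1{N_n}\sum_k\big(G(z_k)-G(z_{k-1})\big)\,e\big(\pi,\{j:l(j)\ge z_k\}\big).$$

Combining losses with the same coefficients extends a reduction for $e$ to all ratings. Conversely, a reduction for $E$ gives one for $e$ by restriction and rescaling. We therefore use $e$ and $S$ from now on.

To handle both measures together, define for real $r\ge1$

$$\psi(r)=\frac1{(2+\ln r)^2}\ \text{ for NDCG},\qquad \psi(r)=\frac1{m+r}\ \text{ for MAP},\qquad \Delta(r)=\frac{\psi(r)}r.$$

In both cases $\psi$ is decreasing and $r\psi(r)=r^2\Delta(r)$ is non-decreasing. Consequently,

$$\psi(r)\min(1,pr)\le\psi(1/p)\le\psi(r)(1+pr)\qquad(0<p\le1).\tag{1}$$

Say that $T$ *errs* on $A$ if $A\cap S\ne\emptyset$ and $T(A)\notin S$. Set

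$$F(\pi,S)=\sum_{h=1}^m\sum_{r=h}^{r_h-1}\Delta(r),\qquad W(T,S)=\sum_{A:\ T\text{ errs on }A}\omega(A),$$

where

$$\omega(A)=\int_0^1\psi(1/p)\,p^{|A|-2}(1-p)^{n-|A|}\,dp.$$

**Lemma 1.** *For both measures, $e(\pi,S)\asymp F(\pi,S)$ and $\frac12F(\pi,S)\le W(T_\pi,S)\le2F(\pi,S)$.*

*Proof.* For NDCG, telescope and use

$$D(r)-D(r+1)=\frac{\ln2\cdot\ln(1+\frac1{r+1})}{\ln(r+1)\ln(r+2)}\asymp\Delta(r).$$

For MAP,

$$e(\pi,S)=\sum_{h=1}^m\sum_{r=h}^{r_h-1}\frac{h}{m\,r(r+1)}.$$

For fixed $r$, the indices with $h\le r<r_h$, if any, form an interval ending at $\min(r,m)$. Their mean is therefore between $\min(r,m)/2$ and $\min(r,m)$. Since $\min(r,m)/(mr(r+1))\asymp\Delta(r)$, the first claim follows.

Next, put each object in a random set independently with probability $p$. The probability that the set meets $S$ but its first member is irrelevant equals

$$\sum_hp\big[(1-p)^{h-1}-(1-p)^{r_h-1}\big]=\sum_h\sum_{r=h}^{r_h-1}p^2(1-p)^{r-1}.$$

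Hence $W(T_\pi,S)=\sum_h\sum_{r=h}^{r_h-1}\int_0^1\psi(1/p)(1-p)^{r-1}dp$. By (1), the integral is at most $\psi(r)(\frac1r+\frac1{r+1})\le2\Delta(r)$. By (1) and integration by parts, it is at least $\psi(r)\int_0^{1/r}(1-p)^rdp\ge\Delta(r)/2$. □

### 3.2 Classifier calls: lower bounds

Fix any reduction with gap $\gamma$. Run its decoder on $T_\sigma$ for a uniformly random list $\sigma$, and let $\bar Q$ be the expected number of calls. The cost is at least $\bar Q$.

A task $A$ is *won at $i$* if $T_\sigma(A)=\sigma(i)$. In that case, $N_A(d)$ denotes the number of its members at positions $i+1,\dots,i+d$. Its *margin* is the least $d$ with $N_A(d)\ge1$.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that the following holds for integers $0\le a<d$, $q\ge1$ and $2d\le i\le n-d$. With probability at least $1-C_0\gamma(a/d+2^{-q})$, the decoder calls a task $A$ won at $i$ with*

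$$N_A(a)=0,\qquad1\le N_A(d)\le q.\tag{2}$$

*Proof.* First, we construct ratings for which $\sigma$ is wrong. Let

$$z=\sigma(i),\qquad S=\{\sigma(1),\dots,\sigma(i+d)\}\setminus\{z\},\qquad m=i+d-1.$$

Let $e_x$ be the error of a list that puts $z$ just before the last $x$ members of $S$, and all other irrelevant objects after $S$. Then $e(\sigma,S)=e_d$, and $e_x\asymp\sum_{r=m-x+1}^m\Delta(r)$ by Lemma 1. For $x\le2d$, all these indices are at least $m/3$, so the terms lie between $\Delta(m)$ and $9\Delta(m)$. Thus $e_{2d}\le C_0e_d$ for an absolute constant $C_0$.

Second, let $T'$ return a member of $S$ on every task won at $i$ that satisfies (2), and agree with $T_\sigma$ elsewhere. A run on $T_\sigma$ that calls none of these tasks is also a run on $T'$, and it outputs $\sigma$. By (R1),

$$\Pr(\text{no such call}\mid\sigma)\,e_d\le L(T';S).\tag{3}$$

Third, we bound the mean of $L(T';S)$. An answer that is not an error is also given by $T_\pi$ for some perfect list $\pi$, so its cost is zero by (R2).

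Let $U$ consist of the last $d$ members of $S$ in $\sigma$. If $T'$ errs on $A$, then $T'(A)=z$ and $\emptyset\ne A\cap S\subseteq U$. Moreover, since (2) fails, either $A$ contains one of the first $a$ members of $U$, or $|A\cap S|>q$.

Condition on $(S,z)$. The order of $S$ remains uniform. Define

$$M_s=\sum_{A\ni z,\ |A\cap S|=s}c_S(A,z),\qquad P_s(x)=\binom xs\Big/\binom ms.$$

Averaging (R2) over the lists that define $e_{2d}$ gives $\sum_{s\ge1}M_sP_s(2d)\le\gamma e_{2d}$.

A fixed $s$-subset of $S$ lies in $U$ with probability $P_s(d)\le2^{-s}P_s(2d)$. Given this event, it meets the first $a$ members of $U$ with probability at most $sa/d$. Therefore

$$\mathbb E[L(T';S)\mid S,z]\le\sum_{s\ge1}M_sP_s(2d)\,2^{-s}\Big(\frac{sa}d+I\{s>q\}\Big)\le\gamma e_{2d}\Big(\frac ad+2^{-q}\Big).$$

Averaging (3) completes the proof. □

A call is *fresh* if its answer was not the answer to any earlier call. The next lemma shows that a fresh call with one close competitor usually has many others nearby.

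**Lemma 3.** *(1) Almost surely there are at least $n-1$ fresh calls.*

*(2) Let $b,\lambda,q$ be positive integers. Say that a call $A$ is $b$-exceptional if it is fresh, is won at a position $i\le n-\lambda b$, and has $N_A(b)\ge1$ and $N_A(\lambda b)\le q$. The expected number of $b$-exceptional calls is at most $(q+1)\bar Q/\lambda$.*

*Proof.* Fix the decoder's random bits so that it outputs $\sigma$ on $T_\sigma$ for every $\sigma$. Almost every choice has this property. Observe that if an object has not yet been an answer, moving it down the list changes no answer received so far.

(1) If $\sigma(i)$ were never an answer, for some $i<n$, exchanging it with $\sigma(i+1)$ would leave the output unchanged. This is impossible.

(2) Fix a history of answers after which the next call is $A$. Let $\Sigma$ be the set of lists consistent with this history. Let $\Sigma'\subseteq\Sigma$ consist of those for which the call is $b$-exceptional.

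For $\sigma\in\Sigma'$ and $1\le s\le\lambda b$, move the winner $z$ down $s$ places. The resulting list is in $\Sigma$, since the call is fresh.

Each list arises from at most $(q+1)b$ pairs $(\sigma,s)$. Indeed, $z$ is among the first $q+1$ members of $A$ in the new list. Once $z$ is chosen, its original place is one of the $b$ slots preceding the first member of $A\setminus\{z\}$, and this determines $\sigma$ and $s$.

Hence $\lambda b|\Sigma'|\le(q+1)b|\Sigma|$. Given the history, $\sigma$ is uniform on $\Sigma$, so each call is exceptional with conditional probability at most $(q+1)/\lambda$. Sum over the calls. □

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and an integer $t\ge1$. There is $c\in(0,1)$ such that, for all large $n$, every reduction with gap $\gamma$ for NDCG or MAP satisfies:*

1. *If $\gamma\le2^{cn}$, then $\bar Q>(2-\varepsilon)n$.*
2. *If $\gamma\le c\,n^{1/t}/\ln^2n$, then $\bar Q>(t+2-\varepsilon)n$.*
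3. *For every $\gamma$, $\ \bar Q\ge(1-\varepsilon)\,n\ln n/\ln(\gamma/c)$.*

*Proof.* Let $\eta\in(0,1/4)$ be small in terms of $\varepsilon$ and $t$. Put $R=\lceil C_0\gamma/\eta\rceil$ and $q=\lceil\log_2R\rceil$. Let $\tau,\lambda$ be positive integers, chosen below, such that

$$\lambda(R\lambda)^{\tau-1}\le\eta n.\tag{4}$$

For $0\le k<\tau$, put $b_k=(R\lambda)^k$. Put $a_0=0$, and $a_k=\lambda b_{k-1}=b_k/R$ for $k\ge1$. The intervals $(a_k,\lambda b_k]$ are disjoint.

Fix $k$ and a position $i\in[2\eta n,(1-\eta)n]$. Apply Lemma 2 with $(a,d)=(a_k,b_k)$ and with $(a,d)=(a_k,\lambda b_k)$. With probability at least $1-4\eta$, there are calls $A_1,A_2$, possibly equal, such that:

- both are won at $i$ and have margin in $(a_k,\lambda b_k]$;
- $N_{A_1}(b_k)\ge1$ and $N_{A_2}(\lambda b_k)\le q$.

Different pairs $(i,k)$ give different calls. Thus

$$\bar Q\ge X:=(1-4\eta)\,\tau\,\big((1-3\eta)n-1\big).\tag{5}$$

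If $A_1$ and $A_2$ are both fresh, they are the same call, and that call is $b_k$-exceptional. So each successful pair $(i,k)$ supplies a call that is either not fresh or exceptional. Lemma 3 gives

$$\Big(1+\frac{\tau(q+1)}\lambda\Big)\bar Q\ge n-1+X.\tag{6}$$

We now choose the parameters.

(1) Take $\tau=1$ and $\lambda=\lfloor\eta n\rfloor$. If $\gamma\le2^{\eta^2n/2}$, then $(q+1)/\lambda\le\eta$ for large $n$. By (6), $\bar Q\ge(2-O(\eta))n$.

(2) Take $\tau=t+1$ and $\lambda=\lceil\tau(q+1)/\eta\rceil$, which is $O(\ln n)$. Since $t+1\le2t$, condition (4) holds when $c$ is small enough. By (6), $\bar Q\ge(t+2-O(t\eta))n$.

(3) Take $\lambda=1$ and $\tau=1+\lfloor\ln(\eta n)/\ln R\rfloor$. Apply (5), noting that $R\le\gamma/c$ when $c\le\eta/(2C_0)$. □

### 3.3 Classifier calls: upper bounds

The following decoder has an integer parameter $t\ge1$ and a parameter $\theta\in(0,1]$. Put $\rho=n^{1/t}$. All random choices are independent.

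**Step 1.** Run the sequence of [7]. That is, set $\sigma(s)=T([n]\setminus\{\sigma(1),\dots,\sigma(s-1)\})$ for $s<n$, and put the remaining object last. Rename the objects so that $\sigma$ is the identity.

The later steps use two operations. To *check* a task $A$, call it and reject unless $T(A)=\min A$. To *probe* a pair $i<j$, draw $p$ uniformly from $[\frac1{2j},\frac1j]$ and check $\{i,j\}\cup B$, where $B$ contains each object after $j$ independently with probability $p$.

**Step 2.** For each $k=0,\dots,t-1$, draw one shift $s_k$ uniformly from $\{1,\dots,\lfloor\rho^k\rfloor\}$, and probe every pair $(i,i+s_k)$.

**Step 3.** Probe each pair $i<j$ with probability $\theta/(j-i)$. Check each task $A$ with probability $1-\exp(-\theta\nu(A))$, where

$$\nu(A)=\int_0^1(1+np)\,p^{|A|-2}(1-p)^{n-|A|}\,dp.$$

If every check passes, output $\sigma$. A score-based classifier passes every check.

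**Lemma 4.** *For both measures and all $T,S$,*

$$\Pr(\text{no rejection})\,F(\sigma,S)\lesssim\rho\,\theta^{-2}\,W(T,S).$$

*Proof.* The list $\sigma$ is determined by $T$. Write $F=F(\sigma,S)$ and $W=W(T,S)$. We may assume that $F>0$ and $W\le F/88$, since otherwise the claim is immediate.

Let $u$ be the first irrelevant position and $v$ the last relevant position, so $u\le m<v$. Put

$$\ell=v-u,\qquad\delta=\Delta(v),\qquad H=\frac F{\ell\delta}.$$

An *inversion* is a pair $i<j$ with $i\notin S$ and $j\in S$. All inversions lie in $[u,v]$. Their number $V=\sum_h(r_h-h)$ is also the number of terms of $F$, and the indices $r$ of those terms lie in $[u,v]$. Hence

$$V\delta\le F\le V\delta\,(v/u)^2.\tag{7}$$

The pair $(u,v)$ is an inversion, and every position between them forms an inversion with one of them. So $V\ge\ell$ and $H\ge1$.

*First, we charge passed probes to $W$.* Let $g_{ij}$ be the probability that a probe of $(i,j)$ passes, and let $Z$ be the sum of $g_{ij}$ over all inversions. A task $A$ whose first two members are $i,j$ is drawn by that probe with probability

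$$P_{ij}(A)=2j\int_{1/(2j)}^{1/j}p^{|A|-2}(1-p)^{n-j-|A|+2}\,dp.$$

On this interval, $\psi(1/p)\ge\psi(j)/2$ and $(1-p)^{j-2}\ge\exp(-1)$. Thus $\omega(A)\ge\Delta(j)P_{ij}(A)/11$.

If a probe of an inversion passes, then $T$ errs on the task drawn. Different pairs draw from disjoint families of tasks. Therefore

$$Z\le11W/\delta\le H\ell/8.\tag{8}$$

*Second, we show that*

$$\Pr(\text{Step 2 passes})\le40\rho HZ/\ell\le440\rho H^2W/F.\tag{9}$$

The second inequality follows from (8). For the first, some adjacent pair is an inversion, so round $k=0$ passes with probability at most $\min(1,Z)$. This suffices if $\ell<4\rho$.

Otherwise, take the largest integer $k$ with $\rho^k\le\ell/4$. Then $1\le k\le t-1$, and $d=\lfloor\rho^k\rfloor$ satisfies $\ell/(8\rho)\le d\le\ell/4$.

Call a position *misplaced* if it is irrelevant and at most $m$, or relevant and greater than $m$. The two kinds are equally numerous, so

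$$V=\sum_{x\text{ misplaced}}\big|x-m-\tfrac12\big|.$$

By (7), at most $4V/\ell\le4H$ misplaced positions are at distance at least $\ell/4$ from $m+\frac12$.

One of $u,v$ is at distance at least $\ell/2$ from $m+\frac12$. If it is $u$, then all but at most $4H$ of the pairs $(u,u+s)$ with $1\le s\le d$ are inversions. If it is $v$, the same holds for the pairs $(v-s,v)$. Round $k$ thus passes with probability at most $(Z+4H)/d$. The rounds are independent, and

$$\min(1,Z)\,\frac{Z+4H}d\le\frac{5HZ}d\le\frac{40\rho HZ}\ell.$$

This proves (9).

*Third, we show that Step 3 passes with probability at most $\exp(-\theta H/8)$.* There are two cases.

- If $v\le2u$, then $V\ge H\ell/4$ by (7). An inversion $(i,j)$ causes rejection with probability at least $\theta(1-g_{ij})/\ell$. So the passing probability is at most $\exp(-\theta(V-Z)/\ell)$, and (8) gives the claim.

- If $v>2u$, then $\ell>v/2$. Consider the tasks on which $T_\sigma$ errs but $T$ does not. Checking any of them causes rejection. By Lemma 1, their total $\omega$-weight is at least $F/2-W\ge F/4$. By (1), $\omega(A)\le\psi(v)\nu(A)=v\delta\,\nu(A)$. Their total $\nu$-weight is therefore at least $F/(4v\delta)\ge H/8$, which gives the claim.

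Steps 2 and 3 are independent, so

$$\Pr(\text{no rejection})\,F\le440\rho\,H^2\exp(-\theta H/8)\,W\lesssim\rho\,\theta^{-2}W.\qquad\square$$

**Theorem 2.** *For NDCG and for MAP, with $n\ge2$:*

1. *Step 1 alone gives a reduction with cost $n-1$ and gap $O(n^32^n)$.*
2. *Steps 1–3 give a reduction with cost at most $(t+1)n+2\theta n(1+\ln n)$ and gap at most $C_1n^{1/t}\theta^{-2}$, where $C_1$ is an absolute constant.*

*Proof.* (1) Let the loss be $n$ times the number of tasks on which $T$ errs. If the output is imperfect, $T$ erred on one of the calls. Since $e\le n$, (R1) holds. The loss of $T_\pi$ is zero for perfect $\pi$ and at most $n2^n$ otherwise. A non-zero error is $\Omega(\Delta(n))=\Omega(n^{-2})$, which gives (R2).

(2) Let the loss be a sufficiently large absolute multiple of $\rho\theta^{-2}W(T,S)$. Lemmas 1 and 4 give (R1) and (R2).

Steps 1 and 2 make at most $(t+1)n$ calls. Step 3 makes at most $\theta n(1+\ln n)$ probes in expectation, and at most $\theta\sum_A\nu(A)$ other checks. Grouping tasks by their second member $j$ gives

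$$\sum_A\nu(A)=\sum_{j=2}^n(j-1)\int_0^1(1+np)(1-p)^{j-2}dp=\sum_{j=2}^n\Big(1+\frac nj\Big)\le n(1+\ln n).\qquad\square$$

### 3.4 Summary

Let $\Gamma(n,B)$ be the infimum of the gaps of reductions with cost at most $B$. Let $Q(n,\gamma)$ be the infimum of the costs of reductions with gap $\gamma$.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$ and an integer $t\ge1$. For untruncated NDCG and for MAP, with reductions as in Definition 1, the following hold as $n\to\infty$.*

1. *If $n-1\le B\le(2-\varepsilon)n$, then $\Gamma(n,B)=2^{\Theta(n)}$.*
2. *If $(t+1+\varepsilon)n\le B\le(t+2-\varepsilon)n$, then*
$$\Omega(n^{1/t}/\ln^2n)\le\Gamma(n,B)\le O(n^{1/t}\ln^2n).$$
3. *If $\gamma\to\infty$ and $\gamma=n^{o(1)}$, then $Q(n,\gamma)=(1+o(1))\,n\ln n/\ln\gamma$.*
4. *For every constant $\gamma\ge2C_1$, $\ Q(n,\gamma)=\Theta(n\log n)$.*

*Proof.* Theorem 1 gives all the lower bounds, and Theorem 2(1) gives the first upper bound. For the others, use Theorem 2(2) as follows.

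- For (2), take $\theta=\varepsilon/(2+2\ln n)$.
- For (3), take $\theta=1/\ln^2\gamma$ and $\lceil\ln n/\ln(\gamma\theta^2/C_1)\rceil$ rounds in Step 2.
- For (4), take $\theta=1$ and $\lceil\log_2n\rceil$ rounds. □

For NDCG there is also a version without rejection. Its proof uses the convexity argument familiar from reduced-form auctions [5].

**Theorem 4.** *For NDCG, Theorem 3 remains true, after enlarging $C_1$, if decoders must always output a list and their cost is measured over score-based classifiers only.*

*Proof.* Theorem 1 counts calls only on score-based classifiers, so the lower bounds are unchanged.

For NDCG, $\omega$ does not depend on $S$. Define $x(T)\in\mathbb R^n$ by $x_j(T)=\sum_{A:T(A)=j}\omega(A)$. For any $f\in\mathbb R^n$, the quantity $\langle f,x(T)\rangle=\sum_A\omega(A)f_{T(A)}$ is maximized by a score-based classifier. By separation, $x(T)=\mathbb E\,x(T_\pi)$ for some random list $\pi$. Since

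$$W(T,S)=\sum_{A:\,A\cap S\ne\emptyset}\omega(A)-\sum_{j\in S}x_j(T),$$

we have $\mathbb E\,W(T_\pi,S)=W(T,S)$ for every $S$.

Instead of rejecting, let the decoder read all of $T$ and output this $\pi$. By Lemma 1, the added expected error is $O(W(T,S))$. This branch is never reached on a score-based classifier. □

## 4 Discussion

When ratings are tied, the minimum over $Y_{\mathcal L}$ can make the essential loss non-additive. The next proposition shows what this minimum achieves.

**Proposition 1.**

1. *For binary ratings and either measure, Step 1 and the essential loss with $\beta\equiv1$ satisfy (R1) and (R2) with polynomial $\gamma$.*
2. *For binary ratings with $m=\lfloor n/2\rfloor$, any weights satisfying $E(\pi,S)\le L_\beta(T_\pi;S)\le\gamma E(\pi,S)$ for all $\pi$ have $\gamma=\Omega(n)$.*
3. *For NDCG with real ratings in $[0,1]$, Theorem 1 holds for every loss that is additive on rating vectors without ties.*

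*Proof.* (1) If the essential loss is zero, Step 1 outputs a member of $Y_{\mathcal L}$. Otherwise the loss is at least $1\ge E$. On $T_\pi$, the loss is zero for perfect $\pi$ and at most $n$ otherwise, while a non-zero value of $E$ is $\Omega(n^{-3})$.

(2) Start from a perfect list and move its last relevant object $z$ either to position $m+1$ or to position $n$. For both lists and every $y\in Y_{\mathcal L}$, the step with target $z$ is wrong. It is the only wrong step if $y$ orders the other objects as the list does. Both losses therefore equal $\min_{s\le m}\beta(s)$. By Lemma 1, the two errors differ by a factor $\Theta(n)$.

(3) Approach the indicator of each non-empty $S$ by rating vectors without ties. Every possible answer is given by some $T_\pi$, so (R2) bounds each cost by $\gamma$. Pass to a subsequence along which the costs converge. NDCG is continuous in the ratings, so the limit is an additive loss for $S$ satisfying (R1) and (R2) with the same decoder. Theorem 1 uses only these binary ratings. □

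For binary ratings and $n-1$ calls, then, the minimum cannot be replaced by any fixed weighting of tasks without making the gap exponential. The minimum still leaves a gap of $\Omega(n)$, whereas an additive loss reaches $O(\sqrt n\ln^2n)$ with $(3+\varepsilon)n$ calls.

For NDCG with real ratings, minimizing over $Y_{\mathcal L}$ does not escape the lower bounds, whatever tasks and weights are used.

## 5 Conclusion and future work

For additive losses, $n-1$ classifications suffice to find the list of a score-based classifier, but about $2n$ are needed for a subexponential gap. Each further $n$ calls improves the gap from about $n^{1/t}$ to about $n^{1/(t+1)}$. Two questions remain.

(1) The lower bounds apply to decoders that never reject and are charged for their calls on every classifier. We have not matched them in that stricter model: the decoder of Theorem 4 may read the whole of an inconsistent classifier.

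(2) Our results concern the whole list. For NDCG truncated at a fixed position, the trade-off remains to be determined.
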